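# Distributional Robustness Creates a Curse of Multi-Agency under General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for distributionally robust Markov games (DRMGs) with general function approximation combine Bellman completeness with a complexity measure over joint policies, such as the Multi-Agent Decoupling Coefficient (MADC). Such a measure can be exponential in the number of agents $m$. We ask whether it is needed, or whether equilibria can be learned whenever each agent can learn a best response. The answer depends on robustness. For nominal games, we show that any complete parametric class reduces learning a Markov Nash equilibrium to polynomially many best-response problems, with no MADC and no dependence on the number of states or joint actions. For robust games, we show that no such reduction exists. For every nondegenerate $\phi$-divergence ball, including $\chi^2$ and KL balls of any positive radius, we construct DRMGs that have an exactly complete class of dimension $O(m^2)$ and polynomially learnable best responses. Finding even a Markov coarse correlated equilibrium of these games takes $2^{\Omega(m)}$ samples, also with a generative model.

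## 1 Introduction

In a DRMG, each agent evaluates a joint policy under the least favorable transition kernel near a nominal one. A central concern for this model is the *curse of multi-agency*: sample complexity that is exponential in the number of agents [4, 5, 6].

Ghosh, Atia and Wang [1] study DRMGs with a general value-function class that is closed under the robust Bellman operator of every joint policy. Following [2], they replace the size of the joint action space by a robust MADC. This coefficient still measures exploration over all joint policies. If the class contains the indicator of each joint action, as small neural networks do, every new joint action can carry an error that earlier data cannot detect, and the coefficient is exponential in $m$. Their bound also contains the logarithm of the number of pure policies, which grows linearly with the number of states unless deviations are restricted.

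An equilibrium, however, only has to withstand *unilateral* deviations. In model-based learning, Foster et al. [3] use this fact to bound the complexity of a game by that of its single-agent problems. This suggests the following question.

***Under Bellman completeness, can equilibria be learned efficiently whenever best responses can?***

We answer it for both nominal and robust games, under identical assumptions.

**A polynomial reduction for nominal games.** If the class is complete and has dimension $D$, then $\widetilde O(m^2H^2D)$ calls to any best-response learner and polynomially many further episodes produce a Markov Nash equilibrium (Theorem 1). No coverage or rank condition is imposed on the joint problem.

**An exponential lower bound for robust games.** With a positive radius, the same assumptions allow games in which a Markov coarse correlated equilibrium costs $2^{m/4}/(m+4)$ episodes (Theorem 2). Once the other agents fix deterministic policies in these games, each agent faces a tabular problem of polynomial size.

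**A new source of hardness.** The lower bound holds with a generative model, and every unknown transition is deterministic. It is therefore caused neither by poor nominal coverage nor by the estimation of worst-case expectations. It comes from the nonlinearity of the robust backup, which lets a low-dimensional class hide exponentially many incentive constraints.

## 2 Related Work

**Tabular DRMGs.** The bounds of [4, 5] scale with the number of joint actions. Shi et al. [6] avoid this by changing the uncertainty sets. Wang [7] avoids it for standard total variation sets, given a generative model, with a bound linear in the number of states. For tabular coarse correlated equilibria, robustness thus need not create a curse.

**Nominal games with function approximation.** The bounds of [2] depend on the MADC and on a policy class. Those of [11] for low-rank games depend on the joint action space unless the transitions factorize. The algorithms of [12, 13] avoid the curse for correlated solution concepts, using agent-wise function classes. The closest predecessor of Theorem 1 is the reduction of [3], which requires a class of *models* containing the true one.

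**Robust games with function approximation.** Besides [1], there are results for linear models [8, 9] and for zero-sum games with a bounded Bellman–Eluder dimension [10].

**Lower bounds.** The hardness results for online robust learning in [15, 16] use states that are hard to reach nominally, an obstacle that a generative model removes. The query lower bounds for Nash equilibria in [17, 18] use payoff families with exponentially long descriptions and do not extend to coarse correlated equilibria.

## 3 Preliminaries and Problem Formulation

A game has $m$ agents, each with at most $A$ actions, and a finite state space split into layers $\mathcal S_1=\{s_1\},\dots,\mathcal S_H$. Rewards satisfy $r_i(s,\mathbf a)\in[0,1]$. The nominal *row* $P^\star(\cdot\mid s,\mathbf a)$ is a distribution on the next layer. Let $\phi:[0,\infty)\to\mathbb R$ be continuous and convex with $\phi(1)=0$.

**Definition 1 (Uncertainty set, as in [1]).** The set $\mathcal P^\sigma(s,\mathbf a)$ consists of the distributions $P$ supported within the support of $p=P^\star(\cdot\mid s,\mathbf a)$ such that $\sum_{s'}p(s')\,\phi(P(s')/p(s'))\le\sigma$.

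Put $\sigma_{\max}=\phi(0)+\lim_{t\to\infty}\phi(t)/t$. It equals $1$ for total variation and $\infty$ for $\chi^2$ and KL. In a *nominal* game, each uncertainty set contains only the nominal row.

**Robust value functions.** All policies are Markov. The robust values of a joint policy $\pi$ satisfy [22]
$$Q_i^\pi(s,\mathbf a)=r_i(s,\mathbf a)+\min_{P\in\mathcal P^\sigma(s,\mathbf a)}PV_i^\pi,\qquad V_i^\pi(s)=\mathbb E_{\mathbf a\sim\pi(s)}Q_i^\pi(s,\mathbf a),$$
with no continuation term in layer $H$. The backup is monotone and nonexpansive in the supremum norm. We write $d_h^\pi$ for the nominal law of the state in layer $h$, and $\nu(g)=\mathbb E_\nu g$.

**Definition 2 (Equilibria).** A joint policy $\pi$ is an $\varepsilon$-robust coarse correlated equilibrium (CCE) if $V_i^{\pi_i'\times\pi_{-i}}(s_1)\le V_i^\pi(s_1)+\varepsilon$ for all $i$ and $\pi_i'$. If $\pi$ is also a product policy, it is an $\varepsilon$-robust Nash equilibrium (NE).

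A lower bound for CCE applies to Nash and correlated equilibria as well. The learner controls all agents and plays episodes under $P^\star$. As in [1], we count samples and not computation.

## 4 Robust MARL with Function Approximation

The learner knows classes $\mathcal F_{i,h}$ of $[0,H]$-valued functions of a layer-$h$ state and a joint action. Set $\mathcal F_{i,H+1}=\{0\}$.

**Assumption 1 (Completeness, [1, Assumption 1]).** For every joint policy $\pi$ and every $f\in\mathcal F_{i,h+1}$, the class $\mathcal F_{i,h}$ contains
$$(s,\mathbf a)\mapsto r_i(s,\mathbf a)+\min_{P\in\mathcal P^\sigma(s,\mathbf a)}\mathbb E_{s'\sim P,\ \mathbf a'\sim\pi(s')}f(s',\mathbf a').$$

By induction, $\mathcal F_{i,h}$ then contains the restriction of every $Q_i^\pi$ to layer $h$.

**Assumption 2 (Parametric size).** There is $D\ge1$ such that, for all $\zeta\in(0,1]$, each $\mathcal F_{i,h}$ contains a supremum-norm $\zeta$-net of size at most $(2H/\zeta)^D$.

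This covers finite classes and Lipschitz families with bounded parameters, including neural networks.

**Assumption 3 (Learnable best responses).** There is a procedure that, given $i$, $\pi$, $\varepsilon$ and $\delta$, uses $n_{\rm BR}(\varepsilon,\delta)$ episodes. With probability at least $1-\delta$, it returns a policy of agent $i$ whose value at $s_1$ against $\pi_{-i}$ is within $\varepsilon$ of the best possible.

Assumption 3 concerns single-agent problems only. Any single-agent guarantee can supply it, for example one based on coverability [24].

Our lower bound uses two special properties of the uncertainty set: the adversary can delete a rare event, but it cannot delete a nearly certain one.

**Lemma 1 (Rare events).** Let $0<\sigma<\sigma_{\max}$. For every sufficiently small $q>0$ there is $\lambda\in[q,1-q]$ with the following properties.

**(a)** For a row with mass $1-q$ on $s$ and $q$ on $s'$, the worst-case expectation of $V$ is $V(s)-(1-\lambda)(V(s)-V(s'))_+$.

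**(b)** Let a row $p$ have mass $1-q$ on a state $\top$, and let $V\le V'\le V'(\top)$ on its support. For each $s$, the worst-case expectation of $V'$ exceeds that of $V$ by at least $q\,p(s)(V'(s)-V(s))$.

The proof is in Appendix A.

## 5 Interactive Equilibrium Learning from Best Responses

Algorithm 1 treats nominal games. It stores the profitable deviations found so far and recomputes an equilibrium on the states that they visit. Its parameters $K,M,\zeta$ are set in Appendix B.

**Algorithm 1.** Start with a list $\Psi$ containing one arbitrary product policy. Repeat the following for at most $K$ epochs.

1. **Fitted stage equilibria.** For $h=H,\dots,1$, put uniform weights on a $\zeta$-net of each $\mathcal F_{i,h}$. For $t=1,\dots,M$:
   - Let $\widehat Q_i^t$ be the weighted average of agent $i$'s net. Let $\pi^t(s)$ be a Nash equilibrium of the game $(\widehat Q_i^t(s,\cdot))_i$.
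   - Follow a uniformly chosen member of $\Psi$ up to layer $h$. There, one uniformly chosen agent acts uniformly and the others follow $\pi^t$. Then follow $\pi_{h+1},\dots,\pi_H$.
   - Let $(s,\mathbf a)$ be the pair visited in layer $h$, and let $Y_i$ be agent $i$'s return from that layer on. Multiply the weight of $f$ by $\exp(-(f(s,\mathbf a)-Y_i)^2/(2H^2))$.

   After the $M$ rounds, set $\pi_h=\pi^t$ for a uniformly random $t$.
2. **Deviation test.** For each $i$, learn an $\varepsilon/4$-best response $\pi_i'$ and estimate its gain over $\pi$ to within $\varepsilon/8$ by Monte Carlo. If no estimate exceeds $\varepsilon/2$, return $\pi$. Otherwise append one violating policy $\pi_i'\times\pi_{-i}$ to $\Psi$.

## 6 Theoretical Guarantee

**Theorem 1 (Nominal games).** Suppose that a nominal game satisfies Assumptions 1–3, and let $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 1 returns an $\varepsilon$-NE within
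$$K=O\big(mH^2D\log(2DH/\varepsilon)+\log(2/\delta)\big)$$
epochs. The number of episodes is at most
$$mK\,n_{\rm BR}\Big(\frac\varepsilon4,\frac{\delta}{4mK}\Big)+\widetilde O\Big(\frac{m^3AH^7DK^5}{\varepsilon^2}\Big).$$

**Theorem 2 (Robust games).** Fix $\phi$ and $0<\sigma<\sigma_{\max}$. For every sufficiently large $m$ divisible by four, there is a family of $m$-agent DRMGs with $A=2$, $H=O(m^2\log m)$, and common rewards and function classes, such that:

1. Every game satisfies Assumptions 1 and 2 with $D=O(m^2)$.
2. One procedure satisfies Assumption 3 on the whole family, with $n_{\rm BR}=\mathrm{poly}(m,1/\varepsilon,\log(1/\delta))$.
3. Each nominal row is either the same in every game or a point mass in every game.
4. For every learner that uses fewer than $2^{m/4}/(m+4)$ episodes, there is a game on which it returns an $m^{-7}$-robust CCE with probability at most $1/3$. The same holds for fewer than $2^{m/4-2}$ calls to a generative model.

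The proofs are in Appendices B and C. Together the theorems show that, for parametric classes, a joint complexity measure is unnecessary in nominal games. In robust games it cannot be replaced by the cost of learning best responses.

### 6.1 Novelties of the Analysis

**Why nominal games are easy.** Call a state *relevant* under a policy if its action values differ. Each failed epoch exposes new relevant states, but under a different policy each time. Nominal values are affine in the policy of each layer, so a random mixture of these policies makes a constant fraction of the new states relevant *at once*. Varying the policy on those states then produces a packing of the function class, which bounds the number of epochs.

**Why robust games are hard.** By Lemma 1(a), the game can create value differences proportional to $(u-v)_+$ and $(v-u)_+$. No policy makes both nonzero. Nesting this construction gives exponentially many locks, of which only one path is relevant under any policy, so the value class stays small. Each agent also has its own adversary, and rewards can steer different agents' adversaries to different states. We use this to make the agents locate an unopened lock and expose it. Only a policy that opens the last lock of an exponentially long chain can be an equilibrium.

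**Borrowed ingredients.** The loop that collects roll-in policies follows [12, 13, 14]. Playing an equilibrium of an online estimate while exploring unilaterally is in the spirit of [3]. Separating states by the range of their action values appears in [21]. Trees with one hidden leaf [19], hidden paths [17] and binary counters [20] are standard lower-bound devices.

### 6.2 Comparison with Prior Works

| Work | Robust | Representation | Cost is governed by |
|---|---|---|---|
| [2] | No | Complete value class | MADC and policy class |
| [1] | Yes | Complete value class, dual class | Robust MADC and policy class |
| [3] | No | Model class | Single-agent complexities |
| [7] | Yes | Tabular, generative model | Number of states and $A$ |
| Theorem 1 | No | Complete parametric value class | $\mathrm{poly}(m,A,H,D,n_{\rm BR},1/\varepsilon)$ |
| Theorem 2 | Yes | Complete parametric value class | $2^{\Omega(m)}$ in the worst case |

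Theorem 2 does not contradict the bounds stated in [1] or [7], because our games have exponentially many states and unrestricted policies.

## 7 Conclusion

With a complete parametric value class, nominal equilibrium learning reduces to single-agent learning, and robust equilibrium learning does not. Theorem 1 requires exact completeness and is not computationally efficient. Theorem 2 concerns Markov equilibria, uses a horizon that grows with $m$, and for total variation uses the support restriction in Definition 1. We leave open whether it extends to history-dependent equilibria or to a bounded number of agents.

## A Proof of Lemma 1

Giving mass $u$ to the rare outcome of a two-point row has divergence
$$c(u)=q\,\phi(u/q)+(1-q)\,\phi\big((1-u)/(1-q)\big).$$
This function is convex and $c(q)=0$. As $q\to0$, we have $c(0)\to0$ and $c(1-q)\to\sigma_{\max}$. For small $q$, the feasible values of $u$ therefore form an interval $[0,1-\lambda]$ with $q\le1-\lambda<1-q$. This gives (a).

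For (b), Jensen's inequality gives $c(1-P(\top))\le\sigma$ for every feasible $P$, so $P(\top)\ge q$. Among the minimizers of $PV'$, choose one with the least $P(\top)$.

Suppose that $P(s)/p(s)<P(\top)/p(\top)$ for some $s$. Move mass from $\top$ to $s$ until the two ratios agree. This preserves feasibility by convexity and does not increase $PV'$, contradicting the choice of $P$. Hence $P(s)\ge q\,p(s)$ for all $s$. The two worst-case expectations differ by at least $P(V'-V)$, which proves (b). ∎

## B Proof of Theorem 1

Write $\mathrm{rg}\,Q(s)=\max_{\mathbf a}Q(s,\mathbf a)-\min_{\mathbf a}Q(s,\mathbf a)$.

**Lemma 2.** Consider a nominal game under Assumptions 1 and 2. Fix $i$, a layer $h\ge2$, and $\beta\in(0,1]$. For $k\in[T]$, let $\pi^k,\psi^k$ be policies, let $\nu_k=d_h^{\psi^k}$, and let $0\le g_k\le\mathrm{rg}\,Q_i^{\pi^k}$ on $\mathcal S_h$. Suppose that
$$\nu_k(g_k)\ge\beta\quad\text{for all }k,\qquad \nu_j(g_k)\le\frac\beta{8T}\quad\text{for all }j<k.$$
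Then
$$T\le3D\log_2\big(34HT(4HT)^H/\beta\big).\tag{1}$$

*Proof.* Scale each $g_k$ down so that $\nu_k(g_k)=\beta$. Put $\gamma=(4HT)^{-H}$.

**Step 1: Mix the policies.** Draw independent variables $u_{l,k}$, uniform on $[0,1]$. For each layer $l>h$, define the joint policy
$$\bar\pi_l=\frac{\sum_ku_{l,k}\pi_l^k}{\sum_ku_{l,k}},$$
and let $w=\mathrm{rg}\,Q_i^{\bar\pi}$ on $\mathcal S_h$.

Fix $k$, a state $s$, and two joint actions attaining $\mathrm{rg}\,Q_i^{\pi^k}(s)$. Starting from $\pi^k$, replace $\pi_l^k$ by $\bar\pi_l$ for $l=h+1,\dots,H$ in turn. Let $\Delta_l$ be the difference between the two action values after the replacement in layer $l$, with $\Delta_h$ the initial difference. Nominal values are affine in the policy of one layer, so
$$\Delta_l=\frac{\sum_ju_{l,j}z_j}{\sum_ju_{l,j}},$$
where $z_k=\Delta_{l-1}$ and the $z_j$ do not depend on $u_{l,\cdot}$.

Condition on all variables except $u_{l,k}$. The numerator has absolute value below $|\Delta_{l-1}|/(4H)$ with probability at most $1/(2H)$, and the denominator is at most $T$. A union bound over $l$ gives $\Pr[w(s)\ge\gamma g_k(s)]\ge1/2$.

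**Step 2: Fix one mixture.** Let $g_k'=g_k\mathbf 1\{w\ge\gamma g_k\}$. Then $\nu_k(g_k')\le\beta$ and $\mathbb E\,\nu_k(g_k')\ge\beta/2$. For some realization, the set $J=\{k:\nu_k(g_k')\ge\beta/4\}$ therefore has at least $T/3$ elements.

**Step 3: Build a packing.** For $I\subseteq J$, put $b_I=(\gamma/T)\sum_{k\in I}g_k'$, so that $0\le b_I\le w$. Mixing the best and worst joint actions in layer $h$ realizes the value function $\min_{\mathbf a}Q_i^{\bar\pi}(\cdot,\mathbf a)+b_I$. Its backup $f_I$ lies in $\mathcal F_{i,h-1}$.

Let $I\ne I'$, and let $k$ be the least index in their symmetric difference. Since $\nu_k$ is a mixture of rows from layer $h-1$,
$$\|f_I-f_{I'}\|_\infty\ge|\nu_k(b_I-b_{I'})|\ge\frac\gamma T\Big(\frac\beta4-\sum_{l>k}\nu_k(g_l)\Big)\ge\frac{\gamma\beta}{8T}.$$
Every net of radius $\gamma\beta/(17T)$ thus has at least $2^{T/3}$ elements. Assumption 2 gives (1). ∎

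*Proof of Theorem 1.* Let $\beta=\varepsilon/(4H)$, and let $T_0=O(DH\log(2DH/\varepsilon))$ be the largest integer satisfying (1). Set
$$K=\Big\lceil3mHT_0+3\ln\frac2\delta\Big\rceil,\qquad\zeta=\frac{\beta}{48K^2mH\sqrt{mA}},\qquad M=\Big\lceil\frac{2H^2D\ln(2H/\zeta)}{\zeta^2}\Big\rceil.$$

**Step 1: Stage gaps on stored policies.** For the product policy $\pi$ of an epoch and $s\in\mathcal S_h$, define
$$g_{i,h}(s)=\max_{a_i}\mathbb E_{\mathbf a_{-i}\sim\pi_{-i}(s)}Q_i^\pi(s,\mathbf a)-V_i^\pi(s).$$
Then $0\le g_{i,h}\le\mathrm{rg}\,Q_i^\pi$. While layer $h$ is being fitted, $Y_i$ has conditional mean $Q_i^\pi(s,\mathbf a)$, which is a fixed member of $\mathcal F_{i,h}$.

The square loss on $[0,H]$ is $1/(2H^2)$-exp-concave. The exponentially weighted average of $N$ experts therefore has regret at most $2H^2\ln N$ [23, Section 3.3]. Taking expectations, the mean squared error of $\widehat Q_i^t$ under the sampling law of round $t$, averaged over $t$, is at most $2\zeta^2$.

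For the selected $t$, the policy $\pi_h(s)$ is an equilibrium of $\widehat Q^t(s,\cdot)$. Hence
$$g_{i,h}(s)\le2\max_{a_i}\mathbb E_{\mathbf a_{-i}\sim\pi_{-i}(s)}|\widehat Q_i^t-Q_i^\pi|(s,\mathbf a).$$
Each unilateral action is explored with probability at least $1/(mA)$. By Jensen's inequality, conditionally on the earlier epochs,
$$\mathbb E\sum_{i,h}\sum_{\psi\in\Psi}d_h^\psi(g_{i,h})\le mHK\cdot3\zeta\sqrt{mA}=\frac{\beta}{16K}.$$
Call the epoch *good* if this sum is at most $\beta/(8K)$. Each epoch is good with conditional probability at least $1/2$.

**Step 2: Few good epochs fail.** Run each best-response call and each gain estimate with failure probability $\delta/(4mK)$. With probability at least $1-\delta/2$, all of them succeed. On this event, any returned policy is an $\varepsilon$-NE, and every appended policy $\psi$ gains at least $\varepsilon/4$ for its agent $i$.

The performance difference identity bounds this gain by $\sum_hd_h^\psi(g_{i,h})$. Charge the epoch to a pair $(i,h)$ with $d_h^\psi(g_{i,h})\ge\beta$.

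A good epoch cannot be charged to $h=1$, because all policies start at $s_1$. The good epochs charged to any other pair satisfy the hypotheses of Lemma 2. Hence at most $mHT_0$ good epochs fail to return.

**Step 3: Termination.** Count epochs after termination as good, and let $Z$ be the number of good epochs among the first $K$. Then $\mathbb Ee^{-Z}\le e^{-K/3}$, so $\Pr[Z\le mHT_0]\le\delta/2$. The algorithm therefore returns an $\varepsilon$-NE with probability at least $1-\delta$. Fitting uses $KHM$ episodes, and the gain estimates use $\widetilde O(mKH^2/\varepsilon^2)$. ∎

## C Proof of Theorem 2

Let $m=4n$ and $q=1/n$, with $n$ large enough for Lemma 1. Put
$$\tau=\frac1{20n},\qquad k=\lceil n\ln(20n)\rceil,\qquad\omega=\lambda^k\le\tau.$$
We first describe an acyclic graph and then divide it into layers. Unless stated otherwise, a state pays nothing and its row does not depend on the actions. There are two terminal states: $\top$ pays $1$ to every agent, and $\bot$ pays $0$.

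### C.1 Two gadgets

Each use of a gadget creates fresh states. We name a gadget by its entry state.

**Diode.** The gadget $\mathsf D_j(s,s')$ is a chain of $j$ states ending at $s$. Each state in the chain exits to $s'$ with probability $q$ and otherwise continues. By Lemma 1(a) and induction,
$$V_i(\mathsf D_j(s,s'))=V_i(s)-(1-\lambda^j)\big(V_i(s)-V_i(s')\big)_+.\tag{2}$$

**Switch.** Partition the agents into groups $G_1,\dots,G_r$ and choose target states $z_1,\dots,z_r$. Let $z_a'$ be a *bonus state* that pays $1$ to every agent outside $G_a$ and moves to $z_a$. Define $w_{r+1}=\top$ and $w_a=\mathsf D_j(w_{a+1},z_a')$. We call $w_1$ a *$j$-switch* that sends $G_a$ to $z_a$.

Suppose that all targets have values in $[0,1]$, and let $i\in G_a$. Every $w_b$ has value at most $1$, while $V_i(z_b')\ge1$ for $b\ne a$. By (2), these other exits have no effect on agent $i$. Thus
$$V_i(w_1)=\lambda^j+(1-\lambda^j)V_i(z_a).\tag{3}$$
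By backward induction, all states below other than bonus states have values in $[0,1]$.

### C.2 The games

There are $n$ *address agents*, $n$ *key agents*, $n$ *lock agents* and $n$ *inverters*. Each has action set $\{0,1\}$.

A *node* is a binary string $p$ of length less than $n$, and its level is $|p|+1$. Identify $n$-bit strings with integers, and give $p$ the number whose $n$-bit expansion is $p10\cdots0$. This numbers the nodes $1,\dots,t_\star$, where $t_\star=2^n-1$. For an $n$-bit string $x$:

- if $x>0$, then node $x$ is a prefix of $x$ that is followed in $x$ by a $1$;
- if $x<t_\star$, then node $x+1$ is a prefix of $x$ that is followed in $x$ by a $0$.

A game is specified by a table $\kappa$ containing one key $\kappa_p\in\{0,1\}^n$ for each node.

**Modules.** Node $p$ has two exit states $L_p$ and $R_p$. For the root, these are $\bot$ and $\top$. Its module contains the following.

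- *Lock states* $(p,y)$ for $y\in\{0,1\}^{\le n}$. When $|y|=l-1<n$, lock agent $l$ appends its action to $y$. A leaf $(p,y)$ moves to $R_p$ if $y=\kappa_p$, and to $L_p$ otherwise.
- A $k$-switch $U_p$ that sends everyone to the lock root $(p,\emptyset)$.
- A state $I_p$ controlled by the inverter whose index is the level of $p$. Action $0$ leads to a $k$-switch that sends this inverter to $\mathsf D_1(R_p,L_p)$ and everyone else to $R_p$. Action $1$ leads to a $k$-switch that sends this inverter to $(p,\emptyset)$ and everyone else to $L_p$.

The exits of the children of $p$ are
$$R_{p1}=U_p,\quad L_{p1}=\mathsf D_k(U_p,I_p),\qquad R_{p0}=I_p,\quad L_{p0}=\mathsf D_k(I_p,U_p).$$
We count the diode $L_p$ as part of module $p$.

**Gates.** For $x<t_\star$, $y\in\{0,1\}^n$ and $l\in[n]$, there is a state $\mathsf G(x,y,l)$. If $x=0$ or $y=\kappa_x$, it moves to the lock state $(x+1,(\kappa_{x+1})_{<l})$. Otherwise it moves to $L_{x+1}$. Set $\mathsf G(t_\star,y,l)=\bot$.

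**First move.** At $s_1$, the address agents choose $x\in\{0,1\}^n$ and the key agents choose $y\in\{0,1\}^n$. The game moves to a $1$-switch with the following targets.

| Agent | Target |
|---|---|
| Address agent $j$ | $U_{x_{<j}}$ if $x_j=1$, and $I_{x_{<j}}$ if $x_j=0$ |
| Inverter $j$ | $I_{x_{<j}}$ |
| Key agent $l$ | The lock state $(x,y_{\le l})$ of node number $x$, or $\bot$ if $x=0$ |
| Lock agent $l$ | A *lottery* with mass $1-q$ on $\top$, and mass $q/(n+1)$ on each of $(x_{<1},\emptyset),\dots,(x_{<n},\emptyset)$ and $\mathsf G(x,y,l)$ |

**Layers.** Place $s_1$, the first switches, the lotteries and the gates first. Then place the modules of levels $n,\dots,1$, and finally the terminal states. All gates share one layer, and so do all leaves of a given level.

Subdivide edges that skip layers by deterministic waiting states, indexed by layer and destination. A waiting state has the value of its destination, and we suppress these states below. Each level needs $O(n+k)$ layers, so $n(n+1)\le H=O(n^2\log n)$.

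Only leaves and gates depend on $\kappa$, and their rows are point masses. This proves part 3.

### C.3 Values

Fix a policy. Let $\theta_{p,l}$ be the probability that lock agent $l$ plays the correct bit at $(p,(\kappa_p)_{<l})$, and put $\theta_p=\prod_l\theta_{p,l}$. Let $b_p$ be the probability of action $1$ at $I_p$.

For an agent $i$, let $\alpha_p^i=V_i(R_p)-V_i(L_p)$. It equals $1$ at the root. By (2),
$$\alpha_{p1}^i=(1-\omega)\big(V_i(U_p)-V_i(I_p)\big)_+,\qquad\alpha_{p0}^i=(1-\omega)\big(V_i(I_p)-V_i(U_p)\big)_+.\tag{4}$$
Inside a lock,
$$V_i(p,y)=V_i(L_p)+\alpha_p^i\,\mathbf 1\{y\text{ is a prefix of }\kappa_p\}\prod_{l>|y|}\theta_{p,l}.\tag{5}$$

Call $p$ *live for $i$* if $\alpha_p^i>0$, and *dead* otherwise. If $p$ is dead, all switch targets in its module have value $V_i(L_p)$. Both actions at $I_p$ then have value $V_i(U_p)$, so both children are dead. By (4), no node has two live children. Thus:

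> For every policy and every agent, the live nodes lie on a single path from the root.

### C.4 Completeness and dimension

Consider also the auxiliary games in which the leaves use a table $\kappa$ and the gates use a second table $\kappa'$. Let $\mathcal F_{i,h}$ consist of the layer-$h$ restrictions of $Q_i^\pi$, over all $(\kappa,\kappa',\pi)$. This class takes values in $[0,2]$ and does not depend on the true game.

**Step 1: Completeness.** Let $f\in\mathcal F_{i,h+1}$ come from $(\kappa,\kappa',\pi)$. It depends only on the rows in layers after $h$ and on the policy in layers after $h+1$. Each entry of $\kappa$ or $\kappa'$ is used in a single layer.

Overwrite the entries used in layer $h$ by their true values, and overwrite $\pi$ in layer $h+1$ by any given policy. This leaves $f$ unchanged. The new layer-$h$ action-value function belongs to $\mathcal F_{i,h}$ and equals the true backup of $f$ under the given policy.

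**Step 2: Dimension.** Fix $i$ and $(\kappa,\kappa',\pi)$, and choose a path of $n$ nodes containing all nodes that are live for $i$. Record the path. For each node number $t$ on it, record the keys $\kappa_t,\kappa_t',\kappa_{t-1}'$ (the last only if $t>1$) and the probabilities $\theta_{t,1},\dots,\theta_{t,n},b_t$.

These data determine $Q_i^\pi$. Indeed, reset all other keys and action probabilities to default values. Backward induction shows that no value after layer $1$ changes:

- In a dead module, neither the key nor the actions affect the values.
- At a lock state off the path to the key, both actions have value $V_i(L_p)$.
- A gate into a dead node $p$ has value $V_i(L_p)$ whichever row it uses.

Changing one recorded probability by $\eta$ changes all values by at most $\eta$. Rounding the $n(n+1)$ probabilities therefore gives a $\zeta$-net inside $\mathcal F_{i,h}$ of size at most
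$$2^{n+3n^2}\big(1+n(n+1)/\zeta\big)^{n(n+1)}.$$
This proves part 1.

### C.5 Best responses

**Step 1: Reading rows.** A suitable choice of $(x,y)$ reaches any given leaf through the target of key agent $n$. It reaches any given gate through a lottery. In both cases the nominal probability is at least $q^2(1-q)^{4n}/(n+1)=\Omega(n^{-3})$. Any unknown row can thus be read exactly from $O(n^3\log(1/\delta'))$ episodes, with failure probability $\delta'$. It suffices to find a best response by reading polynomially many rows.

**Step 2: A covering distribution.** Fix $i$ and $\pi_{-i}$. Independently for each state, draw the actions of the other agents from $\pi_{-i}$. Let $\mathcal R_h$ be the set of layer-$h$ states reachable with these actions, with any actions of $i$, and with any transitions in the nominal supports.

At most two pairs $(x,y)$ can occur. Each leads to $O(n)$ states before the modules, and only to the $n$ modules of prefixes of $x$. A module has $O(k)$ states outside its lock. The locks have at most $3n$ entry points in total, and at most two paths leave each entry point. Including waiting states, $|\mathcal R_h|\le W$ for some $W=O(n^2\log n)$. These sets can be listed by reading at most $2WH$ rows.

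Let $\mu_h$ be the following law. Draw $\mathcal R_h$, a uniform $s\in\mathcal R_h$, a uniform $a_i$, and a fresh $\mathbf a_{-i}\sim\pi_{-i}(s)$.

Under any policy of $i$ and any admissible kernel, a trajectory can be generated from the pre-drawn actions, and it then stays in the sets $\mathcal R_h$. Its state–action law in layer $h$ is therefore at most $2W\mu_h$.

**Step 3: Fitted iteration.** Let $\zeta=\varepsilon/(10HW)$ and work backward in $h$. Given $f_{h+1}\in\mathcal F_{i,h+1}$, put $\widehat V_{h+1}=\max_{a_i}\mathbb E_{\pi_{-i}}f_{h+1}$, and let $F_h$ be its robust backup. By completeness, $F_h\in\mathcal F_{i,h}$. It can be evaluated at a point by reading one row.

Draw $\lceil\zeta^{-1}(D\ln(2H/\zeta)+\ln(2H/\delta))\rceil$ points from $\mu_h$. Choose $f_h$ in the $\zeta$-net that is within $\zeta$ of $F_h$ at all of them. A union bound over the nets and layers gives $\mu_h(|f_h-F_h|>\zeta)\le\zeta$ for all $h$, with probability at least $1-\delta/2$. Under every law from Step 2, it follows that $\mathbb E|f_h-F_h|\le5W\zeta$.

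Let $\widehat\pi_i$ be the greedy policy. We have $\min_PPV-\min_PPV'\le P'(V-V')$ whenever $P'$ is a minimizer for $V'$. Telescoping this inequality shows that the best-response value exceeds $\widehat V_1(s_1)$ by at most $5HW\zeta$. It also shows that $\widehat V_1(s_1)$ exceeds the value of $\widehat\pi_i$ by at most $5HW\zeta$. This proves part 2.

### C.6 Every equilibrium opens the last lock

**Lemma 3.** If $\pi$ is an $\varepsilon$-robust CCE with $\varepsilon\le10^{-4}n^{-7}$, then $\theta_{t_\star}>1/2$.

*Proof.* All agents other than the inverters have the same values in the modules. Denote these by $V$, and the corresponding differences by $\alpha_p$. Inverter $j$ has the same values at the exits and lock states of a level-$j$ node, since all earlier levels treat it like the other agents. By (3) and (5),
$$V(U_p)-V(I_p)=(1-\omega)\,\alpha_p\,(\theta_p+b_p-1).\tag{6}$$
For the inverter who controls $I_p$, the advantage of action $1$ over action $0$ is
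$$(1-\omega)\,\alpha_p\,(\theta_p-\lambda).\tag{7}$$

Each deviation below changes an action at one state and keeps the agent's marginal policy elsewhere. This has no other effect, because only $s_1$ has several effective actors, and those agents act nowhere else. By monotonicity, raising an agent's value at one state lowers its value nowhere.

The first switch passes on changes in an agent's target value with slope $1-\lambda\ge1/n$. Combining this with Lemma 1(b) gives the following fact.

$(\ast)$ Suppose that a lock agent corrects its bit at one state. If, with probability at least $1/2$ over $(x,y)$, some outcome of its lottery gains at least $\Delta$, then $\Delta\le4n^4\varepsilon$.

**Step 1: The policy encodes an address.** We construct $c\in\{0,1\}^n$ one bit at a time. For $p=c_{<j}$, we maintain
$$\alpha_p\ge(1-4\tau)^{j-1}\ge\tfrac45,\qquad\Pr[x_{<j}\ne p]\le2(j-1)n\varepsilon.$$
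Both statements hold for $j=1$.

*The lock is nearly closed or nearly open.* Suppose that $\theta_p\ge\tau$. Setting $\theta_{p,l}$ to $1$ raises $V(p,\emptyset)$ by at least $\alpha_p\tau(1-\theta_{p,l})$. By $(\ast)$, we get $1-\theta_{p,l}\le160n^5\varepsilon$ for every $l$. Hence $\theta_p\ge1-160n^6\varepsilon\ge1-\tau$. Set $c_j=1$ in this case, and set $c_j=0$ if $\theta_p<\tau$.

*The inverter follows the lock.* Since $\lambda\in[q,1-q]$, (7) shows that action $c_j$ has advantage at least $1/(8n)$. Let $e$ be the probability of the other action. Switching to $c_j$ at $I_p$ gains at least $e/(16n^2)$ at $s_1$. Thus $e\le16n^2\varepsilon\le\tau$.

It follows that $|\theta_p+b_p-1|\ge1-2\tau$, with positive sign exactly when $c_j=1$. If $j<n$, then (4) and (6) give $\alpha_{pc_j}\ge(1-4\tau)\alpha_p$.

*The address agent follows as well.* Let address agent $j$ deviate to $c_j$. If $x_{<j}\ne p$, then $x_{<j}$ is dead, and the agent's value does not change. If $x_{<j}=p$ and $x_j\ne c_j$, then by (6) it gains at least $1/(2n)$. The latter event therefore has probability at most $2n\varepsilon$.

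This completes the induction and gives $\Pr[x\ne c]\le2n^2\varepsilon$.

**Step 2: The key agents present key $c$.** Suppose that $c>0$. Node $c$ is a prefix of $c$ followed by a $1$, so $\alpha_c\ge4/5$ and $\theta_c\ge1-\tau$.

Let key agent $l$ deviate to the $l$-th bit of $\kappa_c$. When $x=c$, (5) shows that it loses nothing. It gains at least $1/(2n)$ if, in addition, $y$ first differs from $\kappa_c$ in position $l$. When $x\ne c$, it loses at most $1$. Hence
$$\Pr[x=c,\ y\text{ first differs from }\kappa_c\text{ in position }l]\le2n(\varepsilon+2n^2\varepsilon)\le6n^3\varepsilon.$$
Summing over $l$ gives $\Pr[x=c,\ y=\kappa_c]\ge1/2$.

**Step 3: The next lock must open.** Suppose that $c<t_\star$, and let $p$ be node $c+1$. It is a prefix of $c$ followed by a $0$, so $\alpha_p\ge4/5$ and $\theta_p<\tau$.

With probability at least $1/2$, the gate of every lock agent $l$ leads to $(p,(\kappa_p)_{<l})$. This follows from Step 2 if $c>0$, and from Step 1 if $c=0$.

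We show that $1-\theta_{p,l}\le16n^4\varepsilon$ by downward induction on $l$. The bounds for larger indices give $\prod_{l'>l}\theta_{p,l'}\ge1/2$. By (5), correcting bit $l$ raises the value of the gate by at least $(1-\theta_{p,l})/4$. Then $(\ast)$ gives the claimed bound.

Consequently $\theta_p\ge1-16n^5\varepsilon>\tau$, a contradiction. So $c=t_\star$, and Step 1 gives $\theta_{t_\star}\ge1-\tau$. ∎

### C.7 The last key is hard to find

Draw the keys independently and uniformly, and give $\kappa_1$ to the learner. A *guess* $(t,y)$ reveals whether $y=\kappa_t$. A correct guess with $t<t_\star$ also reveals $\kappa_{t+1}$.

One guess determines the row of any leaf or gate. It therefore simulates one generative-model call. An episode passes through at most one gate and $n$ leaves, so $n+1$ guesses simulate it.

Since $m^{-7}\le10^{-4}n^{-7}$, Lemma 3 applies to any $m^{-7}$-robust CCE. Such a policy identifies $\kappa_{t_\star}$ as the only leaf of the last lock that it reaches from the lock root with probability above $1/2$. We treat the learner's output as one final guess.

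Suppose that the learner makes $T<2^{n-2}$ guesses before its output. Define a frontier that starts at $1$ and increases by one whenever the key at the frontier is guessed correctly. It never exceeds $T+1<t_\star$. Success therefore requires a correct guess strictly beyond the frontier.

Until the first such guess, each key beyond the frontier is conditionally uniform on at least $2^n-T$ strings. The success probability is thus at most
$$\frac{T+1}{2^n-T}\le\frac13.$$
This is an average over key tables, so the bound holds for at least one table. Finally, $2^{n-2}/(n+1)=2^{m/4}/(m+4)$, which proves part 4. ∎
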